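# A Second-Moment Proof of Optimal Identity Testing with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players holds one sample from an unknown $k$-ary distribution and sends $\ell$ bits to a referee, who must decide whether the distribution equals a given reference or is $\varepsilon$-far from it. Acharya, Canonne, and Tyagi proved that, with shared randomness, $O\big(k/((2^{\ell/2}\wedge\sqrt k)\varepsilon^2)\big)$ players suffice. We prove this theorem from first principles in about a page, for every reference distribution and all parameter values. The referee thresholds a single statistic, and the proof consists of computing its mean and bounding its variance. It uses no reduction to uniformity testing, no anticoncentration inequality, and no centralized tester as a subroutine.

## I. Introduction

Deciding whether data follow a prescribed distribution is a basic task of statistics. When all samples are in one place, $\Theta(\sqrt k/\varepsilon^2)$ of them are necessary and sufficient for the worst reference on $k$ symbols [18], [19]. The task becomes harder when the samples sit on separate devices, each of which can report only a few bits.

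Acharya, Canonne, and Tyagi [5] determined how much harder. In their model, $n$ players each observe one sample and simultaneously send $\ell$ bits to a referee. For $2^\ell\le k$, the constraint multiplies the sample complexity by $k/2^\ell$ if the players have only private coins. Their main theorem states that with public coins a factor $\sqrt{k/2^\ell}$ suffices. This is optimal by [4].

The proof in [5] has four stages: a reduction to the uniform reference, an anticoncentration theorem for random balanced partitions, a centralized $\ell_2$ tester, and an amplification step. The first and third are imported from other papers, and the second takes several pages of moment calculations. This suggests a question:

> *Can the distributed theorem be proved with little more work than its centralized special case?*

We show that it can. With a suitable message and statistic, one variance calculation covers both, and the communication constraint adds only a two-line estimate for random signs.

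### A. Main results

We prove the public-coin theorem of [5, Sections I-A and VI], with the same error probability and an explicit constant.

**Theorem 1.** *Let $k,\ell\ge1$ be integers, $\varepsilon\in(0,1]$, and $q$ a distribution on $[k]$. There is an $\ell$-bit public-coin protocol that tests identity to $q$ at distance $\varepsilon$, errs with probability less than $1/12$, and uses*
$$
n\le 4600\cdot\frac{k}{(2^{\ell/2}\wedge\sqrt k)\,\varepsilon^2}
$$
*players. The players need neither private coins nor knowledge of $q$.*

Three refinements noted in [5] also follow: error probability $\delta$ at the cost of a factor $O(\log(1/\delta))$, a referee who does not see the public coins, and a shared seed of logarithmic length. The same calculation gives the private-coin testing bound of [5]. We do not reprove the distributed simulation results of [5] or the lower bounds of [4].

### B. Proof techniques

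*The message.* Arrange the alphabet in a table with about $2^\ell$ rows, so that the unknown distribution $p$ and the reference $q$ become matrices. The public coins give each column a random sign. A player reports the row of its sample and the sign of its column. If $\sigma$ is the vector of signs, averaging these reports gives an unbiased estimate of $p\sigma$, and hence of $(p-q)\sigma$. The expected squared length of $(p-q)\sigma$ is the squared Frobenius norm of $p-q$.

*The statistic.* The referee forms two independent estimates and takes their inner product, giving less weight to rows that are heavy under $q$. The weights replace the reduction to uniformity. The key point is that a sign squares to one, so the second-moment matrix of a report is diagonal and *does not depend on $\sigma$*. One bound on the sampling noise therefore holds for all sign vectors. We never have to single out good outcomes of the coins, and can apply Chebyshev's inequality to coins and samples together.

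**Table I.** How each step is handled.

| Step | In [5] | By domain compression [3] | Here |
|---|---|---|---|
| General reference | Reduction of [14] | Left to the tester | Row weights |
| Effect of hashing | $\ell_2$ anticoncentration | $\ell_1$ anticoncentration | Mean and variance (Lemma 3) |
| Referee's test | Cited $\ell_2$ tester [10] | Cited identity tester | Inner product (Lemma 2) |
| Combining batches | Amplification | Amplification | Average |

### C. Related prior work

The closest work after [5] is the domain compression lemma of Acharya, Canonne, Han, Sun, and Tyagi [3]. It provides a random map from $k$ to $k'$ symbols that, with constant probability, retains an $\Omega(\sqrt{k'/k})$ fraction of the total variation distance. Running an optimal centralized tester on the compressed samples and amplifying gives the bound of Theorem 1 up to a constant; see, for instance, [6, Section 6.2], and [8] for a survey of the area. This is the simplest earlier route we know. It already allows a short seed and players who do not know $q$, but it requires proofs of both the compression lemma and the tester. Recent results for Gaussian means [9] and quantum states [12] follow the same sequence of compressing, testing, and amplifying.

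The individual ingredients of our proof are known.

- Sending a block index and one hashed bit is the form of compression in [3], and of the Recursive Hadamard Response of Chen, Kairouz, and Özgür [11] for estimation. For $\ell=1$ it is essentially the random-subset message of [2], [5].
- Comparing matrices through a random vector goes back to Freivalds [13]. Lemma 3 is the standard calculation of Hutchinson [15] and of Alon, Matias, and Szegedy [7]. It also appears in the proof of [9, Lemma 3.3].
- Weighting by a mixture of the reference and the uniform distribution was used by Kim [16] in centralized testing. Taking an inner product across two halves of a sample is also standard; see Kim and Ramdas [17].

Our contribution is the direct analysis of this combination, which removes the intermediate theorems. None of the results just cited is assumed in the proof.

### D. Organization

Sections II and III fix notation and the model. Section IV contains the whole proof of Theorem 1. The appendix gives the short-seed and private-coin variants.

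## II. Notation and preliminaries

We write $[k]=\{1,\dots,k\}$, and use $\wedge$ and $\vee$ for minimum and maximum. Logarithms are binary. The total variation distance is $d_{\rm TV}(p,q)=\frac12\sum_x|p(x)-q(x)|$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e_i$ is the $i$th standard basis vector.

For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite. A product of two positive semidefinite matrices has nonnegative trace, so
$$
0\preceq B\preceq C\quad\Longrightarrow\quad \|C\|_F^2-\|B\|_F^2=\operatorname{tr}\big((C-B)(C+B)\big)\ge0. \tag{1}
$$

## III. The setup: Communication and testing protocols

The model is that of [5]. Player $t\in[n]$ observes $X_t$, where $X_1,\dots,X_n$ are independent samples from an unknown distribution $p$ on $[k]$. In an *$\ell$-bit public-coin protocol*, the players and the referee also see a common random variable $U$, independent of the samples. Player $t$ sends one of at most $2^\ell$ messages, chosen as a possibly randomized function of $(X_t,U)$. The referee accepts or rejects based on the messages and $U$. In a *private-coin* protocol there is no $U$.

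A protocol *tests identity to $q$ at distance $\varepsilon$* with error less than $\delta$ if it accepts with probability greater than $1-\delta$ when $p=q$, and rejects with probability greater than $1-\delta$ whenever $d_{\rm TV}(p,q)>\varepsilon$.

## IV. Public-coin identity testing

In this section we prove Theorem 1. Let
$$
L=2^{\ell-1}\wedge k,\qquad b=\lceil k/L\rceil,\qquad \tau=\varepsilon^2/b .
$$
Identify $[k]$ with a subset of $[L]\times[b]$, giving unused cells probability zero. Then $p$ and $q$ are $L\times b$ matrices. Denote their row sums by $\bar p_i$ and $\bar q_i$, and define
$$
w_i=\frac1{\bar q_i+1/L},\qquad A_{ij}=\sqrt{w_i}\,(p_{ij}-q_{ij}),\qquad D=\|A\|_F^2 .
$$

The number $D$ separates the two hypotheses. If $p=q$, then $D=0$. In general, the Cauchy–Schwarz inequality gives $\big(\sum_{i,j}|p_{ij}-q_{ij}|\big)^2\le D\sum_{i,j}1/w_i=2bD$, and so
$$
d_{\rm TV}(p,q)>\varepsilon\quad\Longrightarrow\quad D>2\tau. \tag{2}
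$$
The protocol estimates $D$ and compares the estimate with $\tau$.

---

**Algorithm 1.** Identity testing with rows and signs.

**Require:** $N$ batches of $2m$ players each.

1. For each batch, the public coins supply an independent uniform vector $\sigma\in\{-1,1\}^b$.
2. A player who observes $(i,j)$ sends $(i,\sigma_j)$. There are $2L\le2^\ell$ possible messages.
3. The referee converts each message $(i,s)$ into the vector $V=s\sqrt{w_i}\,e_i\in\mathbb R^L$.
4. In each batch, the referee averages $V$ over the first $m$ players and over the last $m$ players. It subtracts $\big(\sqrt{w_i}\,(q\sigma)_i\big)_{i\in[L]}$ from both averages, calls the results $Z$ and $Z'$, and sets $T=\langle Z,Z'\rangle$.
5. The referee rejects if the average $\bar T$ of the $N$ values of $T$ exceeds $\tau$, and accepts otherwise.

---

We first analyze one batch with its signs held fixed.

**Lemma 2 (Fixed signs).** *Let $\eta=\sqrt{2L(1+bD)}/m$. For every $\sigma\in\{-1,1\}^b$,*
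$$
\mathbb E[T\mid\sigma]=\|A\sigma\|^2,\qquad \mathbb E[T^2\mid\sigma]\le\big(\|A\sigma\|^2+\eta\big)^2 .
$$

*Proof.* All expectations in this proof are conditional on $\sigma$. Since $\mathbb E V_i=\sqrt{w_i}\,(p\sigma)_i$, the vectors $Z$ and $Z'$ are independent and identically distributed with mean $\mu=A\sigma$. Hence $\mathbb ET=\|\mu\|^2$. Writing $\Sigma$ for the covariance matrix of $Z$, we also have
$$
\mathbb ET^2=\sum_{i,i'}\big(\mathbb E[Z_iZ_{i'}]\big)^2=\|\mu\mu^{\top}+\Sigma\|_F^2\le\big(\|\mu\|^2+\|\Sigma\|_F\big)^2 .
$$
It remains to show that $\|\Sigma\|_F\le\eta$. A sample in row $i$ gives $VV^\top=w_ie_ie_i^\top$ whatever its sign, so
$$
0\preceq m\Sigma=\operatorname{Cov}(V)\preceq\mathbb E[VV^\top]=\operatorname{diag}(w_i\bar p_i). \tag{3}
$$
Now $w_i\bar p_i=w_i\bar q_i+\sqrt{w_i}\sum_jA_{ij}$, where $w_i\bar q_i\le1$ and $w_i\le L$. By (1) and Cauchy–Schwarz,
$$
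m^2\|\Sigma\|_F^2\le\sum_{i=1}^L(w_i\bar p_i)^2\le\sum_{i=1}^L\Big(2+2Lb\sum_{j=1}^bA_{ij}^2\Big)=2L(1+bD). \tag{4}
$$
This is the required bound. ∎

Next we average over the signs.

**Lemma 3 (Random signs).** *For uniform $\sigma\in\{-1,1\}^b$, we have $\mathbb E\|A\sigma\|^2=D$ and $\mathbb E\|A\sigma\|^4\le3D^2$.*

*Proof.* If $a_1,\dots,a_b$ are the columns of $A$, then $\|A\sigma\|^2=D+2\sum_{j<j'}\langle a_j,a_{j'}\rangle\sigma_j\sigma_{j'}$. The products $\sigma_j\sigma_{j'}$ with $j<j'$ have mean zero and variance one, and are uncorrelated. Thus $\|A\sigma\|^2$ has mean $D$ and variance
$$
4\sum_{j<j'}\langle a_j,a_{j'}\rangle^2\le4\sum_{j<j'}\|a_j\|^2\|a_{j'}\|^2\le2D^2. \qquad ∎
$$

*Proof of Theorem 1.* Run Algorithm 1 with $N=400$ and $m=\lceil\sqrt L/\tau\rceil$. Since $b\tau=\varepsilon^2\le1$, we have $\eta^2\le2\tau^2(1+bD)\le2\tau(\tau+D)$. The two lemmas give $\mathbb ET=D$ and
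$$
\operatorname{Var}T\le2\,\mathbb E\|A\sigma\|^4+2\eta^2-D^2\le5D^2+4\tau(\tau+D).
$$
The batches are independent, so $\bar T$ has mean $D$ and variance $(\operatorname{Var}T)/400$.

If $p=q$, then $D=0$ and $\operatorname{Var}T\le4\tau^2$. Chebyshev's inequality gives $\Pr[\bar T>\tau]\le4/400<1/12$.

If $d_{\rm TV}(p,q)>\varepsilon$, then $\tau<D/2$ by (2), so $\operatorname{Var}T\le8D^2$. Chebyshev's inequality gives
$$
\Pr[\bar T\le\tau]\le\Pr\big[|\bar T-D|\ge D/2\big]\le\frac{32}{400}<\frac1{12}.
$$

Finally, $m\le2b\sqrt L/\varepsilon^2$, $b\le2k/L$, and $L\ge(2^\ell\wedge k)/2$. The number of players is therefore
$$
n=800\,m\le\frac{3200\,k}{\sqrt L\,\varepsilon^2}\le\frac{4600\,k}{(2^{\ell/2}\wedge\sqrt k)\,\varepsilon^2}.
$$
Step 2 uses neither $q$ nor private coins. ∎

**Corollary 4.** *For $\delta\in(0,1/2]$, error less than $\delta$ can be achieved with $O\Big(\frac{k}{(2^{\ell/2}\wedge\sqrt k)\varepsilon^2}\log\frac1\delta\Big)$ players.*

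*Proof.* Take the majority of $t$ independent runs, where $t$ is the least odd integer with $t\ge2\log(1/\delta)$. By a union bound over subsets of the runs, more than half of them err with probability at most $2^t12^{-t/2}=3^{-t/2}<\delta$. ∎

**Remark 5 (A referee without the coins).** The referee uses $\sigma$ only for the subtraction in Step 4. The model allows this, but it can be avoided when the players know $q$ and have private coins, as they do in [5]. Give each half of a batch $m$ additional players, who discard their samples, draw fresh ones from $q$, and encode these as in Step 2. The referee subtracts the average of their vectors instead. Given $\sigma$, the vectors $Z,Z'$ are still independent and identically distributed with mean $A\sigma$, and $\bar p_i$ becomes $\bar p_i+\bar q_i$ in (3). This multiplies the bound (4) by at most four, which is offset by doubling $m$.

## Appendix

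### A. A short-seed variant of Theorem 1

**Proposition 6.** *Theorem 1 holds with $O\big(1\vee\log(k/2^\ell)\big)$ public random bits.*

*Proof.* Within a batch, the distribution of $\sigma$ enters only through Lemma 3, whose proof needs only that the signs are unbiased and $4$-wise independent. We use the usual construction of such signs. Let $s=1\vee\lceil\log b\rceil$, and fix distinct points $x_1,\dots,x_b$ in the field $\mathbb F_{2^s}$. Draw a uniform polynomial $f$ of degree at most three over this field, using $4s$ bits. By interpolation, the values $f(x_j)$ are uniform and $4$-wise independent. Set $\sigma_j=1$ if $f(x_j)$ lies in a fixed half of the field, and $\sigma_j=-1$ otherwise. The $400$ batches use $1600s$ bits in total. ∎

### B. From public to private coins

Because Lemma 2 holds for every sign vector, we can replace the random signs by the columns of a Hadamard matrix, as is done for related problems in [1], [11]. This recovers the private-coin testing bound of [5].

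**Proposition 7.** *There is a deterministic $\ell$-bit protocol that tests identity to $q$ at distance $\varepsilon$, with error less than $1/12$, using $O\big(k^{3/2}/((2^\ell\wedge k)\varepsilon^2)\big)$ players.*

*Proof.* Let $b$ now be the least power of two with $Lb\ge k$, and again set $\tau=\varepsilon^2/b$. Then $b\le2k/L$, and (2) and Lemma 2 hold unchanged. Run Algorithm 1 with $N=b$ and $m=\lceil200\sqrt{Lb}/\varepsilon^2\rceil$, giving batch $r$ the $r$th column $\sigma^{(r)}$ of a $b\times b$ Hadamard matrix.

Orthogonality gives $\sum_r\|A\sigma^{(r)}\|^2=bD$. By Lemma 2 and the choice of $m$,
$$
\mathbb E\bar T=D,\qquad \operatorname{Var}\bar T\le\frac{2\eta D+\eta^2}{b},\qquad \eta^2\le\frac{2b\,\tau(\tau+D)}{200^2}.
$$
If $D=0$, then $\operatorname{Var}\bar T\le2\tau^2/200^2$. If $D>2\tau$, then $\eta\le\sqrt b\,D/100$, so $\operatorname{Var}\bar T\le0.0201\,D^2$. In both cases Chebyshev's inequality, applied as before, bounds the error by $0.0804<1/12$. The number of players is $2bm=O\big(k^{3/2}/(L\varepsilon^2)\big)$. ∎
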